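# Layerwise symmetrisation of stochastic neural networks: a classification for compact groups

Claude

*Autonomous unpublished manuscript*

Generative models for molecules, proteins and other geometric data are often required to respect a symmetry. In the simplest case, a group $G$ acts on the outputs $y_1,\dots,y_n$ that a network produces at the nodes of a graph, and we would like

$$(g\cdot y_1,\dots,g\cdot y_n)\overset{d}{=}(y_1,\dots,y_n)\qquad\text{for all }g\in G. \tag{1}$$

The standard way to guarantee this is to make every layer equivariant, and it is natural to ask whether anything is lost by doing so. For deterministic networks with unrestricted layers, nothing is. Each output is an equivariant function of the inputs in its receptive field, so the hidden layers need only forward those inputs.

However, (1) constrains only a distribution, and so the hidden variables of a stochastic network can break the symmetry without the outputs revealing it. For example, draw independent uniform unit quaternions at the $n$ nodes of a ring. Let each node output two rotations, given by its own quaternion and by the midpoint between this and the next one. This takes one round of message passing, and satisfies (1) for $G=SO(3)$. We will see that a message-passing network with $SO(3)$-equivariant layers needs more than $n/6$ rounds to come within total variation $1/48$ of this distribution, whatever its width, features and nonlinearities.

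In this work, we determine exactly which finite wirings allow $H$-equivariant layers to be replaced by $G$-equivariant ones, for every continuous homomorphism $\varphi:H\to G$ of compact metrisable groups. There turn out to be just three cases. Throughout, the groups act on the values at the nodes and do not permute the nodes. Layers may be arbitrary Markov kernels, so our lower bounds apply to every parametric family, while our positive results make no claim about width or continuity.

**Layerwise vs. end-to-end equivariance** Building a network from equivariant layers is known as *intrinsic equivariance* [CW16; FWW21]. Cornish [Cor24a; Cor24b] developed an alternative for stochastic networks, which upgrades $H$-equivariance to $G$-equivariance along $\varphi$. His procedure samples a coset in $G/H$ and uses it to transform the whole network, so that every output depends on this one sample. We ask when the upgrade can instead be made box by box, without new connections.

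For deterministic networks of a fixed parametric form, the relation between end-to-end and layerwise equivariance is studied in [BK23; Sha+26], and [Sha+26] shows that the first implies the second under an identifiability assumption. The closest earlier work concerns causal networks. William et al. [Wil+25] found a distribution on the triangle that is invariant under permuting the parties but has no permutation-symmetric model, and asked which symmetries and networks avoid this problem. Symmetries acting on values, as ours do, have been used to simplify particular models [RGW18; Bäu+24], but we know of no earlier classification for them.

**Networks in Markov categories** Let $\mathsf C$ be the Markov category of standard Borel spaces and Markov kernels [Fri20]. A *$G$-space* is a standard Borel space with a Borel action of $G$, and $\mathsf C^G$ is the category of $G$-spaces and equivariant kernels. Unless stated otherwise, groups are compact and metrisable and homomorphisms are continuous. "Uniform" refers to Haar measure, and "distance" to total variation.

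Every kernel is the law of $F(x,U)$ for some Borel $F$ and uniform $U\in[0,1]$ [Kal02, Lemma 3.22]. If the kernel is equivariant, then it is also the law of

$$g\cdot F(g^{-1}\cdot x,U),\qquad g\in G\text{ uniform}. \tag{2}$$

This is an equivariant function of $x$ and the noise $(g,U)$, where $G$ acts on $g$ by left-multiplication (compare [BT20; Cor24b]). Hence in a string diagram in $\mathsf C^G$ without inputs, each output is an equivariant function of independent invariant noise variables, one for each box upstream of it. Conversely, any such functions can be implemented with the same wiring, since the hidden wires can forward the noise. As in [Eva16], all that matters is therefore which sets of outputs share an upstream box. We return to diagrams with inputs at the end.

An *architecture* $K$ is a simplicial complex on a finite set $V$ of *sites*. A *$G$-network* on $K$ consists of:

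- finitely many independent *sources* $\lambda_s$, each having an invariant distribution on some $G$-space, and each *reaching* a face of $K$;
- for every site $v$, an equivariant Borel map $f_v$ from the sources that reach $v$ to a $G$-space $Y_v$.

The network *generates* the joint distribution of the outputs $y_v=f_v((\lambda_s)_s)$. By merging sources, we may assume there is one for each facet (maximal face). We regard a graph as the architecture whose facets are its edges. When the sites lie along a path or ring, a network has *radius* $r\ge1$ if each source reaches only sites within some run of $2r+1$ consecutive sites. This includes every network with $r$ rounds of message passing.

**Layerwise symmetrisation** A *target* on $K$ is a $G$-invariant distribution on a product $\prod_v Y_v$ of $G$-spaces that is generated by an $H$-network on $K$, where $H$ acts on each $Y_v$ through $\varphi$. When $H$ is trivial, this network is unconstrained. We say that $K$ is *$\varphi$-symmetrisable* if every target on $K$ is generated by a $G$-network on $K$. If this fails, then no symmetrisation procedure can produce equivariant layers, keep the wiring, and leave already invariant models unchanged.

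We need some combinatorial terminology. Two sites are *adjacent* if they lie in a common face.

- $K$ is *acyclic* if its facets can be arranged as the vertices of a tree so that those containing any given site form a subtree. Equivalently, the adjacency graph is chordal and each of its cliques is a face [Bee+83].
- $K'$ is a *minor* of $K$ if the sites $u$ of $K'$ can be assigned disjoint nonempty sets $V_u\subseteq V$ so that $U$ is a face of $K'$ exactly when $\bigcup_{u\in U}V_u$ is a face of $K$.
- $K$ is *nested* if it is acyclic and the five-site path $P_5$ is not a minor of it.

For example, a connected graph is acyclic if it is a tree, and nested if it is a tree of diameter at most three. Both properties pass to induced subcomplexes. Finally, $\varphi$ *splits* if $\varphi\circ\sigma=\mathrm{id}_G$ for some homomorphism $\sigma:G\to H$.

**Theoretical results** Our main result is the following classification.

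**Theorem 1.** *Let $\varphi:H\to G$ be a homomorphism of compact metrisable groups, and let $K$ be an architecture.*

1. *If $\varphi$ splits, then $K$ is $\varphi$-symmetrisable.*
2. *If $\varphi$ is surjective but does not split, then $K$ is $\varphi$-symmetrisable if and only if it is acyclic.*
3. *If $\varphi$ is not surjective, then $K$ is $\varphi$-symmetrisable if and only if it is nested.*

*Whenever $K$ is not $\varphi$-symmetrisable, some target is at distance at least $1/(96|V|)$ from every $G$-network on $K$.*

Adding a bounded number of layers does not repair the failure, and the error can be close to maximal.

**Theorem 2.** *Let $n\ge3$.*

1. *If $\varphi$ does not split, there is a target on the ring with $n$ sites that is at distance at least $1/48$ from every $G$-network of radius $r\le n/6$.*
2. *If $\varphi$ is not surjective, there is a target on the path with $n$ sites whose distance from every $G$-network of radius $r$ is at least*
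$$1-\exp\left(-\frac1{1458}\left\lfloor\frac n{8r+2}\right\rfloor\right).$$

These targets are generated by $H$-networks of radius one. Every invariant distribution is generated by a $G$-network once $2r+1\ge n$, so the linear order of the required radius is optimal.

We can also say what must be broadcast to repair the failure. For a closed subgroup $J\le G$, a $G$-network *with shared $G/J$* is one in which every site may additionally read the same uniform coset $z\in G/J$, independent of the sources.

**Theorem 3.** *For a closed subgroup $J\le G$, the following are equivalent.*

1. *On every architecture, every target is generated by a $G$-network with shared $G/J$.*
2. *On the triangle, every target is at distance less than $1/48$ from some $G$-network with shared $G/J$.*
3. *There are a homomorphism $\sigma:J\to H$ and an element $b\in G$ such that*
$$\varphi(\sigma(g))=b^{-1}gb\qquad\text{for all }g\in J. \tag{3}$$

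When $\varphi$ is injective, the last condition says that there is an equivariant map $G/J\to G/H$. So among homogeneous spaces, the coset sampled by Cornish's procedure is exactly what needs to be shared. When $\varphi$ has a kernel, this coset may not suffice.

**Symmetrisation procedures** We first prove the positive results. The following lemma lets each site work in its own frame of reference.

**Lemma 4.** *Let an $H$-network generate a $G$-invariant distribution $\mu$. Add an independent uniform $g_s\in G$ to each source. Suppose each site $v$ can compute an equivariant element $\theta_v\in G$ and invariant elements $h_{vs}\in H$, one for each source reaching $v$, from the $g_s$ that reach it (and from $z$, if present). Suppose also that for every value of these variables there exist $\theta\in G$ and $h_v,h_s\in H$ with*
$$\theta_v=\theta\,\varphi(h_v),\qquad h_{vs}=h_v^{-1}h_s.$$
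*Then the outputs $\theta_v\cdot f_v((h_{vs}\cdot\lambda_s)_s)$ define a $G$-network that generates $\mu$.*

*Proof.* Let $G$ act on each $g_s$ by left-multiplication and trivially on $\lambda_s$, so that the outputs are equivariant. By $H$-equivariance of $f_v$, they equal $\theta\cdot f_v((h_s\cdot\lambda_s)_s)$. The $\lambda_s$ are independent and $H$-invariant in distribution, so given all the $g_s$ and $z$, the outputs have distribution $\theta\cdot\mu=\mu$. ∎

**Proposition 5.** *If $\varphi$ is surjective and $K$ is acyclic, then $K$ is $\varphi$-symmetrisable.*

*Proof.* Let $\tau:G\to H$ be a Borel right inverse of $\varphi$ [Kec95, Theorem 12.17]. Root the tree of facets at some $o$, and set $h_o=e$. For each child $t$ of a facet $s$, set $h_t=h_s\,\tau(g_s^{-1}g_t)$. Then $g_s=g_o\,\varphi(h_s)$ for every $s$.

The facets containing $v$ form a subtree. Let $t$ be its vertex closest to the root, and put $\theta_v=g_t$ and $h_{vs}=h_t^{-1}h_s$. The latter is a product of invariant factors along a path within the subtree, so $v$ can compute it. Now apply Lemma 4 with $\theta=g_o$ and $h_v=h_t$. ∎

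For nested architectures, we use the following decomposition.

**Lemma 6.** *If $K$ is nested and connected, then it has a nonempty face $T$ such that, for each connected component $D$ of $V\setminus T$, every site of $T$ is adjacent either to all of $D$ or to none of it.*

*Proof.* We use induction on $|V|$. Suppose first that any two disjoint edges are joined by an edge. A chordal graph of this kind can be partitioned into a nonempty clique and an independent set [FH77], and we take $T$ to be the clique.

Otherwise, choose disjoint connected sets $P$ and $Q$, each with at least two sites and with no edge between them, such that $P\cup Q$ is maximal. By maximality, $P$ and $Q$ have the same set $N$ of outside neighbours, and this is nonempty. It is a clique, since shortest paths through $P$ and through $Q$ between two non-adjacent sites of $N$ would form a chordless cycle.

Call a site *full* if it is adjacent to all of $N$. Choose $a\in P$ with the most neighbours in $N$. If $a$ is not adjacent to some $b\in N$, take a shortest path from $a$ to $b$ through $P$. Every neighbour of $a$ in $N$ is adjacent to both ends of this path, and hence by chordality to all of it. The site preceding $b$ then has more neighbours in $N$ than $a$ does, which is impossible. So $P$ contains a full site, and likewise so does $Q$.

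Suppose that both $P$ and $Q$ also contain sites that are not full. By connectedness, there are adjacent $x,a\in P$ and adjacent $c,x'\in Q$ such that $a,c$ are full and $x,x'$ are not. Then $\{x\},\{a\},N,\{c\},\{x'\}$ exhibit $P_5$ as a minor. We may therefore assume that all of $P$ is full.

Delete all but one site $p$ of $P$, which leaves the complex connected, and obtain $T$ by induction. If $p\in T$, then $T\subseteq N\cup\{p\}$. Moreover, any component meeting $N$ is adjacent to $p$, and so lies within $N$. In this case we may replace $T$ by $N$: the components become $\{p\}$ and the old components that miss $N$, and the latter have no neighbours in $N\setminus T$. So we may assume $p\notin T$, and then restoring $P$ in place of $p$ preserves the required property. ∎

**Proposition 7.** *If $K$ is nested, then it is $\varphi$-symmetrisable for every $\varphi$.*

*Proof.* We use induction on $|V|$, and ignore the action of $H$. Let $\mu$ be a target. If $K$ is disconnected, then $\mu$ is a product of targets on its components, and we are done.

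Otherwise, take $T$ from Lemma 6. Let $D_i$ be the components of $V\setminus T$, and let $N_i\subseteq T$ be the set of neighbours of $D_i$. A facet meeting $D_i$ lies within $D_i\cup N_i$. It also contains $N_i$, since its union with $N_i$ is a clique. Let $\xi_i$ collect the sources on these facets, and let $\xi_0$ be the source on $T$, if there is one. Then the $\xi_i$ are independent, the outputs $y_{D_i}$ depend only on $\xi_i$, and each $y_t$ with $t\in T$ depends only on $\xi_0$ and those $\xi_i$ with $t\in N_i$.

By [Kal02, Theorem 6.10], we may resample each $\xi_i$ from $y_{D_i}$ and fresh noise. Hence $\mu$ is also obtained by drawing the $y_{D_i}$ independently and setting

$$y_t=F_t\big((y_{D_i})_{i:\,t\in N_i},\,U\big)\qquad(t\in T),$$

for some Borel $F_t$ and independent noise $U$.

By induction, each $y_{D_i}$ can be generated by a $G$-network on $D_i$. We may extend all of its sources to reach $N_i$, so that every $t\in N_i$ can compute $y_{D_i}$. Add a source $(g,U)$ reaching $T$, with $g$ uniform, and let $t$ output

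$$g\cdot F_t\big((g^{-1}\cdot y_{D_i})_{i:\,t\in N_i},\,U\big).$$

This is a $G$-network. Given $g$, the variables $g^{-1}\cdot y_{D_i}$ have the same joint distribution as the $y_{D_i}$, so the outputs have distribution $g\cdot\mu=\mu$. ∎

**Hidden symmetry breaking** We now construct the targets that cannot be symmetrised. The idea is to split a choice of frame into three shares, of which at most two are ever revealed. The choice is then invisible in the outputs. But no site knows which shares will be compared, so any network that reproduces the outputs must make the choice consistently.

This follows the pattern of a multi-prover zero-knowledge proof [Ben+88], with Kilian's randomisation of group products [Kil88], and with the questions reported as outputs as in [Fri12]. The analysis uses copies of sources as in [WSF19], rigidity of a conservation law as in [RB22], and majority decoding as in [BLR93]. The obstruction for surjective $\varphi$ is analogous to the projective representations that label phases of quantum spin chains [Pol+10].

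Let $q=3$. (If $\varphi$ is surjective, then $q=1$ is also allowed.) Let $L=G^{q-1}\times H$. Define homomorphisms $\pi_0,\dots,\pi_q:L\to G$ by letting $\pi_0$ be trivial, $\pi_k$ the $k$-th projection for $0<k<q$, and $\pi_q$ the last projection followed by $\varphi$.

Let $W=\{1,\dots,q\}\times G$. We call $(k,u)\in W$ a *share* with *index* $k$. The group $L$ acts on $W$ on the right by

$$(k,u)\cdot\ell=\big(k,\ \pi_{k-1}(\ell)^{-1}\,u\,\pi_k(\ell)\big).$$

The group $G$ acts on the left by $g\cdot(1,u)=(1,gu)$, and trivially on shares of any other index. These actions commute. Given shares $w=(w_1,\dots,w_q)$ with $w_k=(k,u_k)$, write $\Pi(w)=u_1\cdots u_q$. The product telescopes, so acting on every share gives

$$\Pi(g\cdot w\cdot\ell)=g\,\Pi(w)\,\pi_q(\ell). \tag{4}$$

Now draw $\ell_0,\ell_1,\ldots\in L$ and $i,j\in\{1,\dots,q\}$ independently and uniformly. For an integer $m$ specified below, set

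$$a=(i,e)\cdot\ell_0,\qquad d_t=\ell_{t-1}^{-1}\ell_t,\qquad c=(j,e)\cdot\ell_m.$$

We call the $d_t$ *links*, and let $G$ act trivially on them. By construction,

$$a\cdot d_1\cdots d_m=c\qquad\text{whenever $a$ and $c$ have the same index.} \tag{5}$$

- The *path target* on $n=m+2$ sites has outputs $a,d_1,\dots,d_m,c$, in this order.
- For the *ring target* on $n$ sites, take $m=\lfloor n/3\rfloor$ and $\ell_n=\ell_0$. Site $t$ outputs $d_t$. Sites $n$ and $1$ also output $a$, and sites $m$ and $m+1$ also output $c$.

Each $\ell_t$ is needed at only two adjacent sites, and we attach $i$ to $\ell_0$ and $j$ to $\ell_m$. Letting $h\in H$ act on each $\ell_t$ by left-multiplication with $(\varphi(h),\dots,\varphi(h),h)$ makes both constructions $H$-networks.

It remains to check that they are $G$-invariant. For $q=1$ this follows from surjectivity of $\varphi$. For $q=3$, condition on $i$ and $j$, and choose an index $k\notin\{i,j\}$. Given $g\in G$, let $\kappa\in L$ have its first $k-1$ coordinates equal to $g$ and the rest equal to $e$. Then $(k',e)\cdot\kappa=g\cdot(k',e)$ for every $k'\ne k$. Multiplying every $\ell_t$ on the left by $\kappa$ therefore preserves their distribution, fixes the links, and acts on $a$ and $c$ by $g$.

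**Lemma 8.** *If $\varphi$ is not surjective, then every $G$-network on $P_5$ is at distance at least $1/27$ from the path target.*

*Proof.* Suppose the distance is $\varepsilon<1/27$. Denote the sources by $\lambda_0,\dots,\lambda_3$, and the outputs by $a(\lambda_0)$, $d_t(\lambda_{t-1},\lambda_t)$ and $c(\lambda_3)$. For each $k$, the event $E_k$ that $a$ and $c$ both have index $k$ has probability at least $1/9-\varepsilon$.

Let $\lambda_0^k$ be distributed as $\lambda_0$ conditioned on $a$ having index $k$, and define $\lambda_3^k$ similarly using $c$. These distributions are $G$-invariant, since the index is invariant. Take these six variables and $\lambda_1,\lambda_2$ to be independent, and set

$$w_k=a(\lambda_0^k)\cdot d_1(\lambda_0^k,\lambda_1),\qquad w_k'=c(\lambda_3^k)\cdot d_3(\lambda_2,\lambda_3^k)^{-1}.$$

The tuple $(\lambda_0^k,\lambda_1,\lambda_2,\lambda_3^k)$ is distributed as the sources conditioned on $E_k$. Since (5) fails with probability at most $\varepsilon$,

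$$\sum_{k=1}^3\mathbb P\big(w_k\cdot d_2(\lambda_1,\lambda_2)\ne w_k'\big)\le\frac{\varepsilon}{1/9-\varepsilon}<\frac12.$$

By (4), we have $\Pi(w)^{-1}\Pi(w')\in\varphi(H)$ with probability greater than $1/2$. However, $\Pi(w)$ is independent of $\Pi(w')$, and it is uniform because it is an equivariant function of variables whose distribution is invariant. A proper closed subgroup has Haar measure at most $1/2$, which gives a contradiction. ∎

**Lemma 9.** *Let $J\le G$ be closed, and let $\varepsilon<1/48$. Suppose that a $J$-network on the triangle and the ring target with $n=3$ assign probabilities within $\varepsilon$ of each other to every $G$-invariant event. Then (3) holds for some homomorphism $\sigma:J\to H$ and some $b\in G$.*

*Proof.* Let the sources $\alpha$, $\beta$ and $\gamma$ reach $\{3,1\}$, $\{1,2\}$ and $\{2,3\}$ respectively. Consider the event that the two copies of $a$ agree, the two copies of $c$ agree, $d_1d_2d_3=e$, and (5) holds. This event is $G$-invariant, so it fails with probability at most $\varepsilon$. Fix a value of $\gamma$ for which this remains true, and let $E$ be the set of pairs $(\alpha,\beta)$ for which the event occurs.

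Site 3 now outputs a share $\bar a(\alpha)$ and a link $p(\alpha)$. Site 2 outputs a share $\bar c(\beta)$ and a link that we write as $p'(\beta)^{-1}$. These need not be equivariant. However, on $E$ the output of site 1 is

$$\big(\bar a(\alpha),\ p(\alpha)^{-1}p'(\beta),\ \bar c(\beta)\big), \tag{6}$$

and the output of site 1 is a $J$-equivariant function of $(\alpha,\beta)$.

*Step 1: extracting a homomorphism.* Let $g\in J$. On $E\cap g^{-1}E$, invariance of the link in (6) gives

$$p(g\cdot\alpha)\,p(\alpha)^{-1}=p'(g\cdot\beta)\,p'(\beta)^{-1}.$$

The two sides are independent, and agree with probability at least $1-2\varepsilon$. Hence there is a unique $\rho(g)\in L$ such that

$$p(g\cdot\alpha)=\rho(g)\,p(\alpha)\qquad\text{with probability at least }1-2\varepsilon. \tag{7}$$

Since $6\varepsilon<1$, some $\alpha$ satisfies (7) for both $g'$ and $gg'$, while $g'\cdot\alpha$ satisfies it for $g$. So $\rho(gg')=\rho(g)\rho(g')$. The graph of $\rho$ is Borel by Fubini's theorem, so $\rho$ is a Borel homomorphism and is therefore continuous [Kec95, Theorems 14.12 and 9.10].

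*Step 2: extracting shares.* Put $u(\alpha)=\bar a(\alpha)\cdot p(\alpha)^{-1}$ and $u'(\beta)=\bar c(\beta)\cdot p'(\beta)^{-1}$. On $E$, these are equal whenever they have the same index, by (5). Fixing $\gamma$ did not change the distribution at site 1, so each of them has index $k$ with probability at least $1/q-2\varepsilon>1/4$. Since they are independent, we can choose a value $w_k$ of $u'$ with index $k$ such that

$$B_k=\{\alpha:\ u(\alpha)\text{ has index $k$ and }u(\alpha)\ne w_k\}$$

has probability at most $4\varepsilon$.

*Step 3: comparing the two.* Fix $g\in J$ and $k$. We require that $(\alpha,\beta)\in E\cap g^{-1}E$, that (7) holds, and that neither $\alpha$ nor $g\cdot\alpha$ lies in $B_k$. These requirements exclude probability at most $12\varepsilon<1/4$, so they can be met with $u(\alpha)$ of index $k$. Then $\bar a(g\cdot\alpha)=g\cdot\bar a(\alpha)$ by (6), and so

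$$w_k=u(g\cdot\alpha)=g\cdot u(\alpha)\cdot\rho(g)^{-1}=g\cdot w_k\cdot\rho(g)^{-1}.$$

With $b=\Pi(w)$, equation (4) now gives $b=g\,b\,\pi_q(\rho(g))^{-1}$. This is (3), with $\sigma$ the $H$-coordinate of $\rho$. ∎

When $J=G$, the conclusion implies that $g\mapsto\sigma(bgb^{-1})$ splits $\varphi$. So if $\varphi$ does not split, every $G$-network on the triangle is at distance at least $1/48$ from the ring target. The next lemma transfers such bounds to other architectures.

**Lemma 10.** *Let $K'$ be a minor of $K$. If some target on $K'$ is at distance at least $\delta$ from every $G$-network on $K'$, then some target on $K$ is at distance at least $\delta/(2|V|)$ from every $G$-network on $K$.*

*Proof.* Let every site in $V_u$ output a copy of $y_u$, and give the remaining sites trivial outputs. This is a target on $K$. Suppose a $G$-network on $K$ is within distance $\varepsilon$ of it.

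For each $u$, pick $v\in V_u$. Let $\tilde y_u$ be the output of $v$ after every source that does not reach all of $V_u$ has been replaced by an independent copy private to $u$. The $\tilde y_u$ form a $G$-network on $K'$, since the set of $u$ for which $V_u$ lies within a given face of $K$ is a face of $K'$.

Make the replacements in $|V_u|-1$ steps, one for each other $v'\in V_u$, by replacing the remaining sources that miss $v'$. Such a step preserves the distribution of the sources and leaves $y_{v'}$ unchanged. Both before and after it, $y_v=y_{v'}$ with probability at least $1-\varepsilon$. So the step changes $y_v$ with probability at most $2\varepsilon$. Summing over all steps shows that $\tilde y$ is within distance $2|V|\varepsilon$ of the target on $K'$. ∎

**Proofs of the theorems** We use the fact that merging a block of sites, and multiplying the links within it, is an equivariant operation that cannot increase distances.

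*Proof of Theorem 2.* For the first part, take the ring target, and cut the ring into three arcs after sites $\lfloor n/3\rfloor$, $\lfloor 2n/3\rfloor$ and $n$. Merging each arc gives the ring target on three sites. If $r\le n/6$, then each arc has at least $2r$ sites, so no source of a radius-$r$ network reaches all three. Such a network therefore becomes a $G$-network on the triangle, and Lemma 9 applies.

For the second part, first consider a path target on at least $6r+2$ sites. Divide its links into three consecutive blocks of at least $2r$ sites each. Merging these gives the path target on $P_5$, and turns any $G$-network of radius $r$ into a $G$-network on $P_5$. By Lemma 8, the distance is at least $1/27$.

Now for every $R\ge1$, place $\lfloor n/(8R+2)\rfloor$ path targets with $6R+2$ sites along the path, separated by gaps of $2R$ sites. Take all of these to be independent, and let each site output everything assigned to it. Given a $G$-network of radius $r$, retain only the outputs for $R=r$. Distinct segments share no source, so both the target and the network are products over the segments.

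The Hellinger affinity $A$ is multiplicative over products, and is related to the distance $\Delta$ by $1-A\le\Delta\le\sqrt{1-A^2}$. Each segment has $A\le\sqrt{1-27^{-2}}\le e^{-1/1458}$, and the bound follows. ∎

*Proof of Theorem 1.* If $\sigma$ splits $\varphi$, then restricting an $H$-network along $\sigma$ gives the required $G$-network. The other positive statements are Propositions 5 and 7.

Suppose $\varphi$ does not split and $K$ is not acyclic. If some clique is not a face, take a minimal one $\{v_1,\dots,v_k\}$, so that $k\ge3$. Then $\{v_1\},\{v_2\},\{v_3,\dots,v_k\}$ exhibit the triangle as a minor. Otherwise the adjacency graph has a chordless cycle of length at least four, and this is a minor.

In either case some ring is a minor of $K$. Sources on this ring reach only two sites, so merging into three arcs as above shows that the ring target is at distance at least $1/48$ from every $G$-network on it. Lemma 10 now gives the result.

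In the remaining case, $\varphi$ is not surjective and $P_5$ is a minor of $K$. Here we use Lemmas 8 and 10. ∎

*Proof of Theorem 3.* The first condition clearly implies the second. Assume the second, and take a network at distance less than $1/48$ from the ring target. Fixing $z=eJ$ gives a $J$-network. By equivariance, fixing $z=gJ$ instead translates the output distribution by $g$. So this $J$-network gives each $G$-invariant event the same probability as the original network does, and Lemma 9 yields the third condition.

Assume the third. Conjugate subgroups have isomorphic coset spaces, so we may take $b=e$. Restricting along $\sigma$ then turns any $H$-network into a $J$-network with the same outputs. Let $\tau:G/J\to G$ be a Borel section, and put

$$\theta_s=g_s\,\tau(g_s^{-1}\cdot z).$$

This is equivariant and lies in the coset $z$. Each site $v$ picks one source $t$ that reaches it, and sets $\theta_v=\theta_t$ and $h_{vs}=\theta_t^{-1}\theta_s\in J$. Lemma 4 applies to the inclusion $J\to G$, with any $\theta\in z$ and with $h_v=\theta^{-1}\theta_v$ and $h_s=\theta^{-1}\theta_s$. ∎

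**Applications** We begin with the example from the opening. Let $\varphi:SU(2)\to SO(3)$ be the double cover. This does not split, since the only element of order two in $SU(2)$ lies in its kernel.

**Corollary 11.** *Let $h_1,\dots,h_n$ be independent uniform unit quaternions, with $h_0=h_n$. Let site $t$ of the ring output*
$$\varphi(h_{t-1})\qquad\text{and}\qquad\varphi\left(\frac{h_{t-1}+h_t}{|h_{t-1}+h_t|}\right).$$
*This distribution is $SO(3)$-invariant, and is at distance at least $1/48$ from every $SO(3)$-network of radius $r\le n/6$.*

*Proof.* Invariance follows by multiplying all the $h_t$ on the left by the same quaternion. Put $d=h_{t-1}^{-1}h_t$. The relative rotation between the two outputs has lifts $\pm(1+d)/|1+d|$, and both square to $d$. So each site can recover $d$, $\varphi(h_{t-1})$ and $\varphi(h_t)$ equivariantly from its output. This yields the ring target with $q=1$, to which the proof of Theorem 2 applies. ∎

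Hidden spinor features can thus reduce the required depth from linear to one, even though every output is an ordinary rotation. Here $G/H$ is a single point. By Theorem 3, sharing $SO(3)/J$ repairs all targets for this $\varphi$ exactly when $J$ is finite of odd order, since these are the closed subgroups that lift to $SU(2)$. In particular, a shared axis is not enough.

Theorem 1 also covers diagrams with inputs, provided these are independent with $G$-invariant distributions and kernels are compared almost surely. Suppose each input $x$ enters through a single box. Add a site that reports $x$, and a facet consisting of this site and the outputs downstream of that box. A network with inputs then gives a network on the enlarged architecture. Conversely, in a network on the enlarged architecture, the new site reads just one source. The conditional distribution of that source given $x$ can be made equivariant by (2), and can then serve as the box.

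For instance, suppose that every site has a private input and $\varphi$ is not surjective. Any induced three-site path in $K$ extends to a $P_5$ in the enlarged architecture. So layerwise symmetrisation is possible for all targets exactly when each connected component of $K$ has a source reaching all of its sites. This is precisely when Cornish's procedure can already be run on each component.

Finally, although the classification is for compact groups, the depth lower bound extends to the Euclidean and general linear groups considered in [Cor24a].

**Corollary 12.** *Let $G$ be a second countable Lie group with a nontrivial compact subgroup $J$. On the path with $n\geq 3$ sites, each having an input in $G/J$, there is a $G$-equivariant kernel computed by one unconstrained round of message passing with the following property. If $n\ge6r+2$, then every network with $r$ rounds and $G$-equivariant boxes is at distance at least $1/27$ from this kernel at some input.*

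*Proof.* Take the path target for the inclusion of the trivial group into $J$. Regard its shares as elements of $\{1,2,3\}\times G$, where $G$ acts by left-multiplication on shares of index one. Fix a Borel section $\tau:G/J\to G$ with $\tau(eJ)=e$. Each end site applies $\tau(x)$ to its share, where $x$ is its input. Each other site outputs its link if its input agrees with both of its neighbours' inputs, and otherwise outputs a blank.

Changing $\tau$ acts on the two shares by elements of $J$, and these are equal unless some site is blank. The invariance argument above shows that the distribution is unchanged; when there is a blank, we apply it separately on either side. Since the kernel does not depend on $\tau$, it is $G$-equivariant.

When every input is $eJ$, the kernel gives the path target, and a network with equivariant boxes becomes a $J$-network of radius $r$. Retract its outputs onto $W$ and $L$, using a $J$-equivariant Borel retraction $G\to J$ for the shares and sending blanks to $e$. The bound now follows as in the proof of Theorem 2. ∎
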